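# A logarithmic loss of quadratic convergence in a two-phase SQP algorithm with damped BFGS updating

Claude

*Autonomous unpublished manuscript*

The SQP+ method of Morales, Nocedal and Wu follows a convex quadratic program with an equality constrained Newton step. Its quadratic convergence was proved for bounded, uniformly positive definite Hessian approximations, but it was implemented with Powell's damped BFGS update, which guarantees neither property. This paper determines the local rate of the implemented method. Assume Lipschitz second derivatives, linearly independent active constraints (fewer than the number of variables), strict complementarity and second-order sufficiency. If the method starts near the solution and accepts full steps, then for any positive definite initial matrix the errors satisfy $e_{k+1}\le Ce_k^2|\log e_k|^p$. For the usual damping constant, $p=\log_2(9+4\sqrt5)\approx4.17$. An example with seven variables shows that this exponent cannot be lowered, so the method is not Q-quadratically convergent in general. The proofs rest on a sharp bound for the growth of damped BFGS matrices along arbitrary steps.

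Keywords: sequential quadratic programming; damped BFGS update; rate of convergence.

## 1. Introduction

Two-phase sequential quadratic programming (SQP) methods exploit second derivatives without solving indefinite inequality constrained subproblems. The SQP+ method of Morales *et al.* (2012) and the methods of Gould & Robinson (2010a,b) begin each iteration with a convex quadratic program, whose Hessian $B_k$ is a positive definite approximation. In SQP+ this program supplies a working set and multipliers. The Hessian of the Lagrangian is evaluated at those multipliers and used in a Newton step on the working set.

The local theory of these methods takes the matrices $B_k$ to be bounded and uniformly positive definite. The implementation of SQP+, however, generates them by the damped BFGS update of Powell (1978a). When the Hessian of the Lagrangian is indefinite these matrices can degenerate, and their errors enter the Newton step through the multipliers. We ask whether the algorithm that was implemented still converges quadratically.

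We show that it misses quadratic convergence by a power of a logarithm, and we identify the power. Let $\eta\in(0,1)$ be the damping constant, and define

$$\zeta=\sqrt{1-\eta},\qquad \gamma=\frac{1+\zeta}{1-\zeta},\qquad p=\log_2\gamma. \tag{1.1}$$

Powell's choice $\eta=0.2$ gives $\gamma=9+4\sqrt5\approx17.94$. There are three main results.

1. If the curvature pairs come from a fixed symmetric matrix, up to sufficiently small and rapidly decaying errors, then $\|B_k\|=O(\gamma^k)$ for every sequence of steps. The factor $\gamma$ is attained.
2. Near a solution satisfying the standard conditions, SQP+ with full steps identifies the active set at every iteration, and $e_{k+1}=O(e_k^2|\log e_k|^p)$. The only hypothesis on the matrices is that $B_0$ is positive definite.
3. There is a problem satisfying the same conditions on which SQP+, with its line search, accepts every full step and violates this estimate for every exponent smaller than $p$.

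The closest work on the damped update is that of Powell (1978b). He proved R-superlinear convergence of the classical SQP method, assuming among other things that its iterates converge. In that method the steps are generated by $B_k$, whereas in SQP+ the matrix is updated along Newton steps. For a positive definite Hessian, eigenvalue bounds that hold along arbitrary steps go back to Fletcher (1970) and are central to Rodomanov & Nesterov (2021). Lemma 3.1 extends one side of those bounds to the damped update with an indefinite Hessian. Our use of a trace as a potential is in the spirit of Byrd & Nocedal (1989). The device of prescribing iterates and then interpolating an objective function is familiar from Cartis *et al.* (2010).

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge0,\ i\in\mathcal I, \tag{1.2}$$

with Lagrangian $L(x,\lambda)=f(x)-\lambda^Tc(x)$ and merit function

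$$\phi_\pi(x)=f(x)+\pi V(x),\qquad V(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,-c_i(x)\}.$$

Norms are Euclidean unless marked otherwise. For a symmetric matrix $M$ we write $M[v]=v^TMv$, and $\preceq$ denotes the semidefinite order.

Section 2 states the algorithm. Sections 3, 4 and 5 prove the three results in turn, and Section 6 discusses their scope.

## 2. The SQP+ method with damped updating

Given $B\succ0$, $s\neq0$ and $y$, the damped BFGS update is

$$U(B,s,y)=B-\frac{Bss^TB}{B[s]}+\frac{rr^T}{s^Tr},\qquad r=\theta y+(1-\theta)Bs, \tag{2.1}$$

where

$$\theta=\frac{(1-\eta)B[s]}{\max\{(1-\eta)B[s],\ B[s]-s^Ty\}}\in(0,1]. \tag{2.2}$$

We call the update *undamped* if $\theta=1$, that is, if $s^Ty\ge\eta B[s]$. The matrix (2.1) is positive definite and is unchanged if $s$ and $y$ are multiplied by the same nonzero number. Moreover,

$$\tau:=\frac{s^Tr}{B[s]}=\max\Big\{\eta,\frac{s^Ty}{B[s]}\Big\},\qquad \det U(B,s,y)=\tau\det B. \tag{2.3}$$

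The following is the algorithm of Morales *et al.* (2012, Section 5), with zero stopping tolerances.

**Algorithm SQP+**

Choose $x_0$, $B_0\succ0$, $\pi=\pi_0>0$, $\pi_b>0$ and $\eta,\rho,\sigma\in(0,1)$. For $k=0,1,\dots$:

1. Minimize $\nabla f(x_k)^Td+\frac12B_k[d]$ subject to the constraints of (1.2) linearized at $x_k$. Let $d_k$ be the solution of this inequality constrained quadratic program (IQP) and $\hat\lambda_k$ its multiplier vector. The working set $\mathcal W_k$ consists of the linearized constraints that are active at $d_k$.
2. Let $A_k$ be the Jacobian of $c_{\mathcal W_k}$ at $x_k$, and let $W_k=\nabla^2_{xx}L(x_k,\hat\lambda_k)$. If $|\mathcal W_k|<n$, $A_k$ has full row rank and $W_k$ is positive definite on the null space of $A_k$, carry out the equality constrained (EQP) phase by solving
$$W_ks-A_k^T\lambda^{\rm EQ}=-\nabla f(x_k),\qquad A_ks=-c_{\mathcal W_k}(x_k). \tag{2.4}$$
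The *trial point* is $x^+=x_k+d_k+\beta(s-d_k)$, where $\beta\in[0,1]$ is as large as the linearized constraints permit.
3. Define $\mathit{qred}=-\nabla f(x_k)^Td_k-\frac12B_k[d_k]+\pi V(x_k)$. If the inequality
$$\mathit{qred}\ge\rho\pi V(x_k) \tag{2.5}$$
fails, raise $\pi$ to the value that gives equality, plus $\pi_b$.
4. Accept the trial point if
$$\phi_\pi(x^+)\le\phi_\pi(x_k)-\sigma\,\mathit{qred}. \tag{2.6}$$
In that case set $x_{k+1}=x^+$. Obtain $\lambda_{k+1}$ by extending $\lambda^{\rm EQ}$ with zeros and replacing negative inequality multipliers by zero. If there is no accepted trial point, backtrack along $d_k$.
5. Set $B_{k+1}=U(B_k,s_k,y_k)$, where
$$s_k=x_{k+1}-x_k,\qquad y_k=\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_k,\lambda_{k+1}).$$

We omit the details of the backtracking, which does not occur in the runs studied here. The published values are $B_0=I$, $\rho=0.1$ and $\sigma=10^{-4}$.

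Uniform positive definiteness fails on very simple problems. Consider minimizing $\frac12(\xi_2^2-\xi_1^2)$ subject to $\xi_1+\xi_1^2=0$, with $B_0=I$ and a starting point on the first axis near the origin. Full steps remain on that axis and satisfy $s_k^Ty_k<0$, so $B_k=\operatorname{diag}(\eta^k,1)$.

## 3. Growth properties of the damped matrices

We begin with a single update $B_+=U(B,s,Gs)$, where $G$ is symmetric and possibly indefinite. Scale $s$ so that $B[s]=1$, and define

$$\chi=1-\theta,\qquad T=I-ss^TB+\chi sr^T.$$

For a vector $v$ write

$$v=u+ts,\qquad t=s^TBv,\qquad R=r^Tv.$$

Then $s^TBu=0$ and

$$Tv=u+\chi Rs,\qquad B_+[v]=B[u]+R^2/\tau. \tag{3.1}$$

Since $\chi=0$ unless $\tau=\eta$, we also have $\chi^2\tau\le\eta$.

LEMMA 3.1 The following inequalities hold:

$$G-B_+\preceq T^T(G-B)T, \tag{3.2}$$

$$TB_+^{-1}T^T\preceq B^{-1}-(1-\eta)ss^T. \tag{3.3}$$

Furthermore, if $\omega\ge1$ and $G\preceq\omega B$, then $G\preceq\omega B_+$.

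*Proof.* Put $q=s^TGu$, so that $R=\theta q+\tau t$. By (3.1),

$$\begin{aligned}D&:=(G-B)[Tv]-(G-B_+)[v]\\&=2(\chi R-t)q+(G[s]-1)\chi^2R^2-G[s]t^2+R^2/\tau.\end{aligned}$$

If $\theta=1$, then $G[s]=\tau$ and $D=q^2/\tau\ge0$. If $\theta<1$, then $\tau=\eta$, $\theta G[s]=\eta-\chi$ and $\theta q=R-\eta t$. Substitution gives

$$\theta D=(\eta+\chi)t^2-2(1+\eta\chi)tR+\Big(2\chi-(1-\eta)\chi^2+\frac{1-\chi}{\eta}\Big)R^2.$$

This form in $(t,R)$ has a positive leading coefficient, and its determinant is

$$\frac{1-\eta}{\eta}\,\chi(1-\chi)(1+\eta\chi)\ge0.$$

This proves (3.2).

For any vector $w$ we have $w^Tu=(w-(s^Tw)Bs)^Tu$, and hence $(w^Tu)^2\le(B^{-1}-ss^T)[w]\,B[u]$. By (3.1) and the Cauchy–Schwarz inequality,

$$(w^TTv)^2\le\big((B^{-1}-ss^T)[w]+\chi^2\tau(s^Tw)^2\big)B_+[v].$$

Maximizing over $B_+[v]=1$ and using $\chi^2\tau\le\eta$ gives (3.3).

Finally, (3.1) shows that $T^TBT\preceq B_+$. If $G\preceq\omega B$, then (3.2) yields $G-B_+\preceq(\omega-1)T^TBT\preceq(\omega-1)B_+$. □

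The next lemma bounds the growth in one step. A slack matrix $N$ accounts for the amount by which $B$ fails to dominate $G$. Any growth beyond the factor $\gamma$ forces a decrease in $\operatorname{tr}(B^{-1}N)$.

LEMMA 3.2 Suppose that $N\succeq0$ and $G\preceq B+N$. Define

$$N_+=T^TNT,\qquad\nu=N[s],\qquad S=B+N-\tfrac12G,\qquad S_+=B_++N_+-\tfrac12G.$$

Then $G\preceq B_++N_+$ and

$$\operatorname{tr}(B_+^{-1}N_+)\le\operatorname{tr}(B^{-1}N)-(1-\eta)\nu,\qquad S_+\preceq\gamma\exp(\kappa\nu)\,S,$$

where $\kappa$ depends only on $\eta$.

*Proof.* The first two claims follow from (3.2) and (3.3). For the third, set $M=B+N$ and $P=M-G\succeq0$, so that $S=\frac12(M+P)$. We have

$$r=Bs+\theta(N-P)s,\qquad\theta P[s]=1-\tau+\theta\nu\le\zeta^2+\nu.$$

Consequently $|R|\le|t|+\sqrt{\nu N[v]}+\sqrt{(\zeta^2+\nu)P[v]}$. The Cauchy–Schwarz inequality with weights $1,\zeta/2,\zeta$ gives

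$$R^2\le\Big(1+\zeta+\frac{3\nu}{\zeta}\Big)\Big(t^2+\frac\zeta2N[v]+\zeta P[v]\Big).$$

Each of $t^2$, $N[v]$ and $P[v]$ is at most $2S[v]$, and $\tau\ge\eta=(1-\zeta)(1+\zeta)$. Thus, with constants $C$ depending only on $\eta$,

$$\frac{R^2}{\tau}\le\frac{t^2+\frac\zeta2N[v]+\zeta P[v]}{1-\zeta}+C\nu S[v].$$

Since $Tv=v+(\chi R-t)s$, we also have

$$\begin{aligned}N_+[v]&\le\Big(1+\frac\zeta2\Big)N[v]+\Big(1+\frac2\zeta\Big)\nu(\chi R-t)^2\\&\le\Big(1+\frac\zeta2\Big)N[v]+C\nu(1+\nu)S[v].\end{aligned}$$

Add these two estimates to $B[u]$. The total coefficient of $N[v]$ is at most $1/(1-\zeta)$, and $M[v]=B[u]+t^2+N[v]$. Hence

$$B_++N_+\preceq\frac{M+\zeta P}{1-\zeta}+C\nu(1+\nu)S.$$

Subtracting $\frac12G=\frac12(M-P)$ gives $S_+\preceq(\gamma+C\nu(1+\nu))S$, which implies the claim. □

The case $N=0$ has a simple form. If $B_0\succeq W$ and $y_k=Ws_k$ for all $k$, then

$$W\preceq B_k,\qquad 2B_k-W\preceq\gamma^k(2B_0-W),$$

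whatever the steps. We now allow any initial matrix and small changes in the Hessian.

THEOREM 3.3 Let $W$ be symmetric, let $B_0\succ0$, and choose $\omega\ge1$ with $W\preceq\omega B_0$. Put $K=2\gamma^{n-1}/\eta$. There are $\delta,C>0$, depending only on $\eta$, $W$ and $B_0$, with the following property. Suppose that for $0\le j<k$,

$$B_{j+1}=U(B_j,s_j,G_js_j),\qquad s_j\ne0,\qquad G_j=G_j^T,\qquad\|G_j-W\|\le\delta K^{-j}.$$

Then

$$W\preceq(\omega+1)B_k,\qquad\|B_k\|\le C\gamma^k,\qquad\|B_k^{-1}\|\le C(K/2)^k. \tag{3.4}$$

*Proof.* By appending updates with $G_j=W$, we may assume that the hypotheses hold for all $j$. Let $\delta\le1$, and put $\Delta_j=\|G_{j+1}-G_j\|\le2\delta K^{-j}$. Define

$$N_0=(\|W\|+1)I,\qquad N_{j+1}=T_j^TN_jT_j+\Delta_jI,$$

where $T_j$ is the matrix $T$ of update $j$. Also put

$$\psi_j=\operatorname{tr}(B_j^{-1}N_j),\qquad\nu_j=N_j[s_j]/B_j[s_j],\qquad S_j=B_j+N_j-\tfrac12G_j.$$

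Lemma 3.2 shows inductively that $G_j\preceq B_j+N_j$, so that $B_j\preceq2S_j$. It also gives $(1-\eta)\nu_j\le\psi_j$ and

$$\psi_{j+1}\le\psi_j-(1-\eta)\nu_j+n\Delta_j\|B_{j+1}^{-1}\|, \tag{3.5}$$

$$\|S_{j+1}\|\le\gamma\exp(\kappa\nu_j)\|S_j\|+2\Delta_j. \tag{3.6}$$

We prove by induction that $\Delta_j\|B_{j+1}^{-1}\|\le2^{-j}$. If this holds for $j<k$, then summing (3.5) and using $(1-\eta)\nu_k\le\psi_k$ gives

$$(1-\eta)\sum_{j\le k}\nu_j\le\psi_0+2n.$$

Since $\sum_j\Delta_j\le4$, inequality (3.6) yields $\|B_{k+1}\|\le C_1\gamma^{k+1}$, with $C_1$ independent of $k$ and $\delta$. By (2.3),

$$\|B_{k+1}^{-1}\|\le\frac{\|B_{k+1}\|^{n-1}}{\eta^{k+1}\det B_0}\le C_2(K/2)^{k+1}.$$

Enlarge $C_1$ and $C_2$ to cover $B_0$, and take $\delta\le1/(2C_2K)$. Then $\Delta_k\|B_{k+1}^{-1}\|\le2^{-k}$. This completes the induction and proves the two norm bounds.

If $W\preceq\omega_jB_j$ with $\omega_j\ge1$, the last assertion of Lemma 3.1, applied to $G_j$, gives $W\preceq\omega_{j+1}B_{j+1}$ with

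$$\omega_{j+1}=\omega_j+\delta K^{-j}\big(\|B_j^{-1}\|+\|B_{j+1}^{-1}\|\big).$$

The increments sum to at most $2\delta C_2K\le1$, which proves the first bound in (3.4). □

The factor $\gamma$ is attained in two dimensions, from every initial matrix.

THEOREM 3.4 Let $W=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $B_0\succ0$. There are numbers $a_j\in(0,1]$, with $a_0=1$ and $a_j=O(\gamma^{-j})$, such that the updates with $s_j=(1,a_j)$ and $y_j=Ws_j$ are undamped for all large $j$. For such $j$,

$$B_{j+1}\succeq\frac{y_jy_j^T}{2a_j},\qquad\text{and hence}\qquad\|B_{j+1}\|\ge\frac1{2a_j}.$$

*Proof.* Use $a_j=1$ until an undamped update occurs. This must happen, because $s_j^Ty_j=2$ and each damped update multiplies $B_j[s_j]$ by $\eta$.

Suppose that update $j$ is undamped, and put $D_{j+1}=\det B_{j+1}$. Since $B_{j+1}s_j=(a_j,1)$, the form $B_{j+1}$ has the matrix $2a_j\operatorname{diag}(1,D_{j+1})$ in the basis $(1,a_j)$, $(1,-a_j)$. Choose

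$$\xi_j=\frac{\zeta}{\sqrt{1+\eta D_{j+1}}},\qquad a_{j+1}=\frac{1-\xi_j}{1+\xi_j}\,a_j.$$

In that basis $s_{j+1}$ has coordinates $(1,\xi_j)/(1+\xi_j)$, so

$$\frac{s_{j+1}^Ty_{j+1}}{B_{j+1}[s_{j+1}]}=\frac{1-\xi_j^2}{1+D_{j+1}\xi_j^2}=\eta.$$

Thus update $j+1$ is undamped, and $D_{j+2}=\eta D_{j+1}$. Continuing in this way, we obtain $\xi_j=\zeta+O(\eta^j)$ and $a_{j+1}/a_j=\gamma^{-1}(1+O(\eta^j))$. Therefore $a_j=O(\gamma^{-j})$. The matrix inequality follows from (2.1). □

## 4. Local convergence properties

We use the following conditions, none of which concerns the matrices $B_k$.

ASSUMPTION 4.1 The pair $(x_*,\lambda_*)$ satisfies the Karush–Kuhn–Tucker conditions of (1.2). Let $\mathcal A$ be its active set, including $\mathcal E$, and let $W_*=\nabla^2_{xx}L(x_*,\lambda_*)$.

(a) The functions $f$ and $c$ have Lipschitz continuous second derivatives near $x_*$.

(b) The Jacobian $A_*$ of $c_{\mathcal A}$ at $x_*$ has full row rank, and $|\mathcal A|<n$.

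(c) The multipliers of the active inequality constraints are positive.

(d) The matrix $W_*$ is positive definite on the null space of $A_*$.

The condition $|\mathcal A|<n$ is included because the algorithm otherwise omits the EQP phase. We write

$$e_k=\|x_k-x_*\|,\qquad\hat e_k=e_k+\|\lambda_k-\lambda_*\|,$$

and we stop if $e_k=0$. The next lemma is a version of the identification result of Robinson (1974) in which the dependence on $B_k$ is explicit.

LEMMA 4.2 Let Assumption 4.1 hold, and let $\bar\omega\ge1$. There are $\epsilon,C>0$ with the following property. Suppose that $B_k\succ0$, $W_*\preceq\bar\omega B_k$ and $be_k\le\epsilon$, where $b=1+\|B_k\|$. Then the IQP is feasible, $\mathcal W_k=\mathcal A$, and

$$B_k[d_k]\le Cbe_k^2,\qquad\|d_k\|+\|\hat\lambda_k-\lambda_*\|\le Cbe_k. \tag{4.1}$$

The EQP phase is performed with $\beta=1$. If its trial point is accepted, then $\hat e_{k+1}\le Cbe_k^2$.

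*Proof.* We drop the index $k$. Let $A$ be the Jacobian of $c_{\mathcal A}$ at $x$, and let $A^\dagger$ be its pseudoinverse. Both $g=\nabla_xL(x,\lambda_*)$ and $v=-A^\dagger c_{\mathcal A}(x)$ are $O(e)$. For small $e$, Assumption 4.1(d) and $W_*\preceq\bar\omega B$ give

$$\|w\|^2\le CB[w]\qquad\text{whenever }Aw=0.$$

Minimize the IQP objective subject only to $Ad=-c_{\mathcal A}(x)$. The solution has the form $d=v+w$ with $Aw=0$, and its multiplier $\hat\lambda_{\mathcal A}$ satisfies

$$Bd+g=A^T(\hat\lambda-\lambda_*)_{\mathcal A}. \tag{4.2}$$

Multiplying by $w^T$, we find that

$$B[w]=-w^TBv-w^Tg\le\sqrt{B[w]}\,\big(\sqrt{B[v]}+C\|g\|\big).$$

Hence $B[w]$ and $B[d]$ are $O(be^2)$. It follows that $\|d\|=O(\sqrt b\,e)$ and $\|Bd\|\le\sqrt{\|B\|B[d]}=O(be)$. Equation (4.2) now gives (4.1) for this solution, with its multiplier extended by zeros.

When $be$ is small, the multipliers of the active inequalities are positive, and the other linearized inequalities hold strictly. We have therefore found the solution of the IQP, and $\mathcal W_k=\mathcal A$. The step is unique by strict convexity, and the multiplier is unique because $A$ has full row rank.

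By (4.1), $W_k=W_*+O(be)$. Thus the tests in Step 2 are passed, and the coefficient matrix of (2.4) has a uniformly bounded inverse. That system can be written as

$$\begin{aligned}W_k(x+s-x_*)-A^T(\lambda^{\rm EQ}-(\lambda_*)_{\mathcal A})&=W_k(x-x_*)-g,\\A(x+s-x_*)&=A(x-x_*)-c_{\mathcal A}(x).\end{aligned}$$

By Taylor's theorem,

$$\|x+s-x_*\|+\|\lambda^{\rm EQ}-(\lambda_*)_{\mathcal A}\|\le C\big(e+\|W_k-W_*\|\big)e=O(be^2). \tag{4.3}$$

In particular $s=O(e)$, so $\beta=1$, and no multiplier is altered in Step 4. □

As in Morales *et al.* (2012, Theorem 4.3), we first assume that trial points are accepted.

THEOREM 4.3 Let Assumption 4.1 hold, and let $B_0\succ0$. There are $\epsilon,C>0$ such that the following holds if $e_0\le\epsilon$ and Algorithm SQP+ accepts every trial point. At every iteration $\mathcal W_k=\mathcal A$, the EQP phase is performed with $\beta=1$, and

$$e_k\le\exp(-2^k),\qquad\hat e_{k+1}\le C\gamma^ke_k^2\le Ce_k^2|\log e_k|^p. \tag{4.4}$$

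*Proof.* We have $y_j=G_js_j$, where

$$G_j=\int_0^1\nabla^2_{xx}L(x_j+ts_j,\lambda_{j+1})\,dt.$$

Take $\omega$, $K$ and $\delta$ from Theorem 3.3 with $W=W_*$, and put $\Gamma=\gamma K$. Suppose inductively that $e_k\le e_0\Gamma^{-k}$ and that $\|G_j-W_*\|\le\delta K^{-j}$ for $j<k$.

Theorem 3.3 gives $W_*\preceq(\omega+1)B_k$ and $1+\|B_k\|=O(\gamma^k)$. Since $\gamma^ke_k\le e_0$, Lemma 4.2 applies when $e_0$ is small. For a constant $C_*\ge1$ and sufficiently small $e_0$, it yields

$$\hat e_{k+1}\le C_*\gamma^ke_k^2\le C_*e_0e_k\le e_k/\Gamma. \tag{4.5}$$

Hence $s_k\ne0$ and $\|G_k-W_*\|\le Ce_k\le\delta K^{-k}$. The smallness conditions on $e_0$ do not depend on $k$, so the induction is complete.

By (4.5), the numbers $m_k=C_*\gamma^{k+1}e_k$ satisfy $m_{k+1}\le m_k^2$. If $m_0\le\exp(-1)$, then $e_k\le m_k\le\exp(-2^k)$. Therefore $\gamma^k=(2^k)^p\le|\log e_k|^p$. □

The factor $\gamma^k$ enters the error only through the multipliers used in $W_k$, so a different choice of multipliers removes it.

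COROLLARY 4.4 In the setting of Theorem 4.3, suppose that $W_k$ is evaluated at the least-squares multipliers $(A_k^\dagger)^T\nabla f(x_k)$, extended by zeros. Then $\hat e_{k+1}\le Ce_k^2$. If instead $W_k$ is evaluated at $\lambda_k$, and $\lambda_0$ is sufficiently close to $\lambda_*$, then $\hat e_{k+1}\le C\hat e_ke_k$.

*Proof.* In the two cases $\|W_k-W_*\|$ is $O(e_k)$ and $O(\hat e_k)$, respectively. The stated bounds follow from (4.3). Each implies $\hat e_{k+1}\le e_k/\Gamma$ near the solution, which is all that the induction in Theorem 4.3 requires. □

The acceptance hypothesis needs attention for two reasons. One is the Maratos effect, for which a second-order correction is the usual remedy (Fletcher, 1987). The other is that the decrease demanded in (2.6) is computed from $B_k$, and might become unattainable as $B_k$ degenerates. The first inequality in (3.4) prevents this.

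THEOREM 4.5 Let Assumption 4.1 hold, and let $B_0\succ0$ satisfy $W_*\preceq\omega B_0$ with $\omega\ge1$. Suppose that $\sigma(\omega+1)<1$ and $\pi_0>\|\lambda_*\|_\infty$. Replace each trial point $x^+$ by $x^+-A_k^\dagger c_{\mathcal W_k}(x^+)$. If $e_0$ is sufficiently small, then every corrected trial point is accepted, and (4.4) holds.

*Proof.* The correction is $O(e_k^2)$, so it does not affect (4.5). It suffices to verify (2.6) within the induction of Theorem 4.3. Write $e=e_k$, $\xi=x_k-x_*$, $h=\|c_{\mathcal A}(x_k)\|$ and $\bar\omega=\omega+1$.

The optimality conditions of the IQP give

$$\nabla f(x_k)^Td_k+B_k[d_k]=-\hat\lambda_k^Tc(x_k)\le\|\hat\lambda_k\|_\infty V(x_k).$$

Thus Step 3 never raises $\pi$ above $\|\hat\lambda_k\|_\infty/(1-\rho)+\pi_b$, and $\pi$ stays bounded. The corrected point satisfies $c_{\mathcal A}(x^+)=O(e^3)$ and $\|x^+-x_*\|=O(e_0e)$. Expanding $L(\cdot,\lambda_*)$ about $x_*$ therefore gives $\phi_\pi(x^+)-f(x_*)=O(e_0e^2)$.

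Let $\Theta=\lambda_*^Tc(x_k)+\pi V(x_k)$. Strict complementarity and $\pi\ge\pi_0>\|\lambda_*\|_\infty$ imply $\Theta\ge h/C$. Fix $\alpha>0$ so that $\widetilde W=W_*+\alpha A_k^TA_k$ is uniformly positive definite near $x_*$. Since $A_k\xi=O(h+e^2)$,

$$\phi_\pi(x_k)-f(x_*)=\tfrac12\widetilde W[\xi]+\Theta+O(eh+e^3).$$

Likewise $g=\nabla_xL(x_k,\lambda_*)=\widetilde W\xi+O(h+e^2)$. From $\bar\omega B_k[d_k]\ge W_*[d_k]=\widetilde W[d_k]-\alpha h^2$ we obtain

$$\begin{aligned}\mathit{qred}&=-g^Td_k-\tfrac12B_k[d_k]+\Theta\\&\le\tfrac{\bar\omega}2\widetilde W^{-1}[g]+\Theta+O(h^2)\\&=\tfrac{\bar\omega}2\widetilde W[\xi]+\Theta+O(eh+e^3).\end{aligned}$$

Consequently

$$\phi_\pi(x_k)-\phi_\pi(x^+)-\sigma\,\mathit{qred}\ge\tfrac12(1-\sigma\bar\omega)\widetilde W[\xi]+(1-\sigma)\Theta-Ce_0(h+e^2),$$

which is nonnegative for small $e_0$. □

For $B_0=I$ and $\sigma=10^{-4}$, the condition on $\sigma$ can be met whenever the largest eigenvalue of $W_*$ is less than $9999$.

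## 5. Sharpness of the exponent

We return to Algorithm SQP+ as stated in Section 2, without corrections. Fix its parameters and a positive definite $B_0\in\mathbb R^{7\times7}$. For $x=(u,t,z)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$, define

$$f_0(x)=\tfrac12W[x]=u_1u_2+\tfrac12\|t\|^2+\tfrac12z^2,\qquad c(x)=\begin{pmatrix}u_1+t_1^2\\u_2+t_2^2+u_3z\\u_3+t_3^2\end{pmatrix}. \tag{5.1}$$

The problem of minimizing $f_0$ subject to $c(x)=0$ satisfies Assumption 4.1 with $x_*=0$, $\lambda_*=0$, $W_*=W$ and $A_*=[I\ \ 0\ \ 0]$.

We shall perturb $f_0$ so that the iterates follow a prescribed path. The small component $t$ sets the direction of the next $u$. Long sequences of steps near the $(u_1,u_2)$ plane make $B_k$ grow as in Theorem 3.4. An occasional step involving $u_3$, which we call a *probe*, produces a large error in the IQP multiplier. The term $u_3z$ transfers this error to the next iterate.

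### 5.1 *Prescribing the iterates*

Choose a set of probe indices $k\ge2$, any two of which differ by at least four. Choose vectors $w_k\in\mathbb R^3$ as follows.

- If $k$ is a probe, then $w_k$ is $(0,1,1)$ or $(0,1,2)$, and $w_{k+1}=0$, $w_{k+2}=(1,1,0)$.
- Every other $w_k$ has the form $(1,a,0)$ with $0<a\le1$, and $w_0=(1,1,0)$.

Choose also a small $\mu_0>0$ and numbers

$$0<\varepsilon_k\le\mu_0(2\gamma)^{-k}. \tag{5.2}$$

Square roots of vectors and the product $\circ$ are taken componentwise. Define

$$\mu_{k+1}=(\varepsilon_k\mu_k)^2,\qquad t_k=\varepsilon_k\mu_k\sqrt{w_{k+1}},\qquad x_0=(\mu_0w_0,t_0,0).$$

Given $x_k=(u_k,t_k,z_k)$ and $B_k$, let $(d_k,\hat\lambda_k)$ solve the IQP for (5.1), and set

$$\begin{aligned}z_{k+1}&=-\hat\lambda_{k,2}\,u_{k,3},\\u_{k+1}&=t_k\circ(t_k-2t_{k+1})-(0,\ u_{k,3}z_{k+1},\ 0),\\B_{k+1}&=U(B_k,s_k,Ws_k),\qquad s_k=x_{k+1}-x_k.\end{aligned} \tag{5.3}$$

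Here a second subscript denotes a component. Note that $u_{k,3}$ and $z_{k+1}$ vanish unless $k$ is a probe. Whenever $w_k\ne0$,

$$x_k=\mu_k\big((w_k,0,0)+O(\varepsilon_k)\big), \tag{5.4}$$

and the error term is zero at a probe.

LEMMA 5.1 Let $\mu_0$ be sufficiently small, depending only on $B_0$ and the parameters of the algorithm. Suppose that

$$|\hat\lambda_{k,2}|\ge\mu_k\qquad\text{at every probe }k. \tag{5.5}$$

Then $e_k\le\exp(-2^k)$. Moreover, there is $f\in C^3(\mathbb R^7)$, agreeing with $f_0$ to third order at $0$, such that Algorithm SQP+ applied to $\min\{f(x):c(x)=0\}$ accepts every trial point and generates the sequence (5.3).

*Proof.* The constants in this proof are independent of $k$, $\mu_0$ and the choices of $w_k$ and $\varepsilon_k$.

*Sizes of the iterates.* Theorem 3.3 applies to (5.3) with $G_j=W$. As long as $\gamma^ke_k$ is small, Lemma 4.2 gives

$$B_k[d_k]\le C\gamma^ke_k^2,\qquad\|d_k\|+\|\hat\lambda_k\|\le C\gamma^ke_k. \tag{5.6}$$

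If $w_k\ne0$, then $e_k$ is comparable to $\mu_k$ by (5.4). If $k$ is a probe, then (5.5) and (5.6) give

$$\mu_{k+1}\le\mu_k^2\le|z_{k+1}|\le C\gamma^k\mu_k^2,$$

and $e_{k+1}$ is comparable to $|z_{k+1}|$. In all cases $\mu_k\le2e_k$ and

$$\|t_k\|\le C\varepsilon_ke_k,\qquad\|u_{k+1}\|+\|t_{k+1}\|\le C(\varepsilon_k+\gamma^ke_k)e_k^2,\qquad e_{k+1}\le C\gamma^ke_k^2. \tag{5.7}$$

As in Theorem 4.3, the last inequality gives $\gamma^ke_k\le(C\mu_0)^{2^k}$ by induction. This justifies (5.6) at every index and proves $e_k\le\exp(-2^k)$. The bound at index $k$ uses (5.5) only at earlier probes. It also shows that $\iota=\sup_k\gamma^{2k}e_k$ tends to zero with $\mu_0$.

*The EQP equations.* We always have $u_{k,3}z_k=u_{k+1,3}z_k=0$, so (5.3) implies $A_ks_k=-c(x_k)$. Define

$$\lambda_{k+1}=\big(0,\ 0,\ -\hat\lambda_{k,2}(z_{k+1}-z_k)\big).$$

This vector vanishes unless $k$ or $k-1$ is a probe, and in those cases $t_{k,3}=t_{k+1,3}=0$. Hence

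$$A_k^T\lambda_{k+1}=A_{k+1}^T\lambda_{k+1}=(\lambda_{k+1},0,0). \tag{5.8}$$

Suppose that $\nabla f(x_k)=Wx_k$ and $\nabla^2f(x_k)=W+E_k$. Substitution shows that $(s_k,\lambda_{k+1})$ solves (2.4) precisely when $E_ks_k=v_k$, where

$$v_k=\Big((-u_{k+1,2},\,-u_{k+1,1},\,0),\ \ 2\hat\lambda_k\circ(t_{k+1}-t_k)-t_{k+1},\ \ \hat\lambda_{k,2}u_{k+1,3}\Big).$$

By (5.6) and (5.7), $\|v_k\|\le C\gamma^k(\varepsilon_k+e_k)e_k^2$. The symmetric matrix

$$E_k=\frac{v_ks_k^T+s_kv_k^T}{\|s_k\|^2}-\frac{(v_k^Ts_k)s_ks_k^T}{\|s_k\|^4}$$

satisfies $E_ks_k=v_k$. Since $\|s_k\|\ge e_k/2$, we have $\|E_k\|/e_k\le C\gamma^k(\varepsilon_k+e_k)$. By (5.2) this ratio tends to zero, and it is at most one for small $\mu_0$.

*The objective function.* Let $\Phi$ be a smooth function that equals one near $0$ and vanishes outside the ball of radius $1/4$. Set

$$f(x)=f_0(x)+\frac12\sum_{k\ge0}\Phi\Big(\frac{x-x_k}{e_k}\Big)E_k[x-x_k].$$

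The summands have disjoint supports because $e_{k+1}\le e_k/2$. For $0\le j\le3$, the derivatives of order $j$ of the $k$th summand are $O(\|E_k\|e_k^{2-j})=o(e_k^{3-j})$. Thus $f\in C^3$, and $f$ agrees with $f_0$ to third order at $0$.

At $x_k$, the functions $f$ and $f_0$ have the same value and gradient, and $\nabla^2f(x_k)=W+E_k$. They therefore give the same IQP. The matrices $W_k$ and $A_k$ are close to $W$ and $A_*$, so the EQP phase is performed and its unique solution is $(s_k,\lambda_{k+1})$. There are no inequalities, so $\beta=1$. Finally, (5.8) gives $y_k=Ws_k$, in agreement with (5.3).

*Acceptance.* If $w_k\ne0$, then $V(x_k)\ge e_k/C$. If $k-1$ is a probe, then

$$V(x_k)\ge|t_{k,2}^2-u_{k-1,3}z_k|\ge\mu_{k-1}|z_k|-z_k^2\ge e_{k-1}e_k/C.$$

In both cases (5.7) shows that $\gamma^ke_k^2\le C\iota V(x_k)$. By (5.6) and (5.7), each of

$$f(x_k),\qquad\phi_{\pi_0}(x_{k+1}),\qquad\nabla f(x_k)^Td_k+\tfrac12B_k[d_k]$$

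is $O(\gamma^ke_k^2)$, and hence $O(\iota)V(x_k)$. Since $\rho,\sigma<1$, conditions (2.5) and (2.6) hold with $\pi=\pi_0$ when $\mu_0$ is small. □

### 5.2 *Choosing the directions*

THEOREM 5.2 For every choice of the parameters of Algorithm SQP+ and every positive definite $B_0\in\mathbb R^{7\times7}$, there are a problem and a starting point with the following properties. The problem has a $C^3$ objective and three quadratic equality constraints, and it satisfies Assumption 4.1. The algorithm accepts every trial point, $x_k\to x_*$ without terminating, and

$$e_{k+1}\ge\frac{e_k^2\,|\log e_k|^p}{(\log|\log e_k|)^{3p+1}} \tag{5.9}$$

for infinitely many $k$. In particular, $e_{k+1}/(e_k^2|\log e_k|^q)$ is unbounded for every $q<p$.

*Proof.* Fix $\mu_0$ as in Lemma 5.1. We choose the remaining data in blocks, each containing one probe at which (5.5) and (5.9) hold.

*Definition of a block.* Suppose that $\varepsilon_i$ has been chosen for $i<l$ and $w_i$ for $i\le l$, where either $l=0$ or $l-2$ is a probe. Then $w_l=(1,1,0)$, and $\mu_l$ and all $x_i$ with $i<l$ are determined. If $l=0$, put $\bar B_0=B_0$. Otherwise put

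$$\bar B_0=U(B_{l-1},\bar s,W\bar s),\qquad\bar s=\mu_l(w_l,0,0)-x_{l-1}\ne0.$$

Apply Theorem 3.4 to the leading $2\times2$ block of $\bar B_0$ to obtain numbers $a_j$. Define

$$\bar s_j=(1,a_j,0,\dots,0),\qquad\bar B_{j+1}=U(\bar B_j,\bar s_j,W\bar s_j).$$

The leading blocks of these matrices follow the recursion of Theorem 3.4, with the same values of $\theta$. Hence, for large $J$,

$$\bar B_J\succeq\frac{\bar y\bar y^T}{2a_{J-1}},\qquad\bar y=(a_{J-1},1,0,\dots,0),\qquad a_{J-1}\le C\gamma^{-J}. \tag{5.10}$$

Here and below, constants may depend on the earlier blocks but not on $J$.

Let $\Sigma=(A_*\bar B_J^{-1}A_*^T)^{-1}$. By (5.10),

$$\Sigma_{22}=\min\{\bar B_J[d]:A_*d=(0,1,0)\}\ge\frac1{2a_{J-1}}\ge\gamma^J/C.$$

Since $2(\Sigma_{22}+\Sigma_{23})-(\Sigma_{22}+2\Sigma_{23})=\Sigma_{22}$, some $m\in\{1,2\}$ satisfies

$$|\Sigma_{22}+m\Sigma_{23}|\ge\Sigma_{22}/3. \tag{5.11}$$

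Set $w_{l+j}=(1,a_j,0)$ for $0\le j<J$. Make $k=l+J$ a probe with $w_k=(0,1,m)$, and take

$$\varepsilon_l=\dots=\varepsilon_{k+1}=\varepsilon:=\exp(-J^3).$$

These values satisfy (5.2) for large $J$. The next block begins at $k+2$.

*Comparison of the matrices.* By (5.4),

$$B_l=\bar B_0+O(\varepsilon),\qquad-s_{l+j}/\mu_{l+j}=\bar s_j+O(\varepsilon)\quad(0\le j<J).$$

By Theorem 3.3, the matrices $B_{l+j}$ and $\bar B_j$ and their inverses have norms at most $C^{j+1}$. For $\Lambda\ge1$, consider the convex set of pairs $(B,s)$ such that $\Lambda^{-1}I\preceq B\preceq\Lambda I$, $\|s\|\le2$ and the first component of $s$ is at least $1/2$. On this set, formulas (2.1) and (2.2) compute $U(B,s,Ws)$ by a fixed number of sums, products, maxima and divisions. Every denominator is at least $\min\{\eta,1-\eta\}/(4\Lambda)$. The Lipschitz constant of the update is therefore bounded by a fixed polynomial in $\Lambda$.

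Enlarging $C$, we obtain

$$\|B_{l+j+1}-\bar B_{j+1}\|\le C^{j+1}\big(\|B_{l+j}-\bar B_j\|+\varepsilon\big),$$

and consequently, after a further enlargement,

$$\|B_k-\bar B_J\|\le C^{J^2}\varepsilon. \tag{5.12}$$

*The probe.* We have $x_k=\mu_k(w_k,0,0)$, $c(x_k)=\mu_kw_k$ and $Wx_k=\mu_kA_*^Tb$, where $b=(1,0,0)$. The IQP multiplier is thus given by

$$\hat\lambda_k/\mu_k=(A_kB_k^{-1}A_k^T)^{-1}\big(A_kB_k^{-1}A_*^Tb-w_k\big). \tag{5.13}$$

Here $A_k=A_*+O(\mu_k)$ and $\mu_k\le\varepsilon^2$. All the inverses in (5.13), as well as $\bar B_J^{-1}$ and $\Sigma$, have norms at most $C^J$. By (5.12), replacing $(A_k,B_k)$ by $(A_*,\bar B_J)$ changes (5.13) by at most $C^{J^2}\varepsilon$, which tends to zero as $J\to\infty$. After this replacement the right-hand side equals $b-\Sigma w_k$. Its second component is $-(\Sigma_{22}+m\Sigma_{23})$, so (5.11) gives

$$|\hat\lambda_{k,2}|\ge\gamma^J\mu_k/C.$$

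For large $J$ this proves (5.5). It also gives

$$e_{k+1}\ge|z_{k+1}|\ge\gamma^Je_k^2/C. \tag{5.14}$$

Within the block, $|\log\mu_{i+1}|=2|\log\mu_i|+2J^3$. Together with $\mu_k\le e_k\le\exp(-2^k)$, this yields

$$2^J\le|\log e_k|\le CJ^32^J.$$

Since $\gamma^J=(2^J)^p$, inequality (5.14) implies

$$e_{k+1}\ge\frac{e_k^2|\log e_k|^p}{C(\log|\log e_k|)^{3p}}.$$

Taking $J$ so large that $\log|\log e_k|\ge C$ gives (5.9). We repeat the construction indefinitely and apply Lemma 5.1. Every iterate is infeasible, so the algorithm does not terminate. □

The third derivatives of these objective functions are bounded independently of $\mu_0$, and their derivatives at $x_*$ are fixed. One radius $\epsilon$ in Theorem 4.3 therefore serves for all of them, and for small $\mu_0$ the constructed run starts inside it. Thus the exponent in (4.4) cannot be reduced.

## 6. Final remarks

Under Assumption 4.1, and with full steps from a nearby starting point, damped BFGS updating preserves the active-set identification and the R-quadratic convergence of SQP+. The Q-quadratic rate can be lost, by a power of $|\log e_k|$ whose worst-case exponent depends only on the damping constant. This does not contradict the theorem of Morales *et al.* (2012), because the matrices in Section 5 are neither bounded nor uniformly positive definite.

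The example is an asymptotic construction in exact arithmetic. We have made no numerical tests and do not claim that the loss is common in practice. We also do not know whether it occurs for analytic data or for an open set of starting points, or whether the exponent remains sharp when second-order corrections are used. By Corollary 4.4, the loss can be avoided by taking only the working set from the IQP and evaluating the Hessian at least-squares multipliers or at the previous EQP multipliers.
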